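# Learning without Recall: The Cost of Distance under a Common Time-Varying Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate the time-varying log-linear rule of Rahimian and Jadbabaie can be made. Each agent in a strongly connected network keeps her own log-belief and adds the log-likelihood of a conditionally independent private signal. She also adds her neighbors' log-beliefs, with a deterministic weight $x_t\in(0,1)$ shared by all agents. For finite signals with full support, an agent $r$ links away from the information she needs has a best error exponent, over all weight sequences, of order $2^{-r}$. The constants depend only on the informed agents' likelihoods, and this order is attained by geometrically spaced bursts tuned to $r$. With two states and one informed agent, a sequence that must serve all distances loses a factor $e$ per link instead of $2$. If that agent's signals are Gaussian, the optimum is exactly $1/\binom{2r}{r}$ of the centralized exponent. For identical finite signals, the exponent stays bounded on cycles and fixed-dimensional grids of any size.

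## 1. Introduction & Background

An agent whose own signals cannot separate two states of the world must rely on evidence gathered elsewhere. This evidence may reach her through many intermediaries, each of whom merges it into a single belief. Rahimian and Jadbabaie (2015) derive log-linear rules for such merging by repeating a one-step Bayesian update. Their time-invariant rules average log-beliefs. Their time-varying rule describes an agent who uses her last belief as her prior, and so keeps it at full weight, while giving her neighbors a weight $x_t$. They give conditions on this sequence for learning, but do not determine which sequence is best or how accurate it makes the agents.

We measure accuracy by the exponential decay rate of the probability of error. The decay rate of the beliefs themselves can be inflated without changing any decision, as Scala et al. (2026) point out. For averaging rules the error exponent is well understood. Lalitha et al. (2018) give a large deviation analysis, and Huang and Wang (2024) show that suitable weights attain the centralized exponent. Carpentiero et al. (2026) show that, for the best decentralized strategy, distance costs only a constant factor in the error probability and nothing in the exponent. Molavi et al. (2018) and Uribe and Jadbabaie (2018) give conditions for learning by averaging with vanishing neighbor weights.

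The closest earlier result on distance is that of Mitra et al. (2019). For a different update rule, they restrict communication to geometrically spaced times and obtain a guarantee on the decay of beliefs that weakens geometrically with distance. One of our constructions uses the same spacing. Here, however, geometric loss occurs under *every* weight sequence, and the spacing serves to minimize it. Da Col and Rojas (2026) find depth-dependent rates in word-of-mouth estimation. Harel et al. (2021), Huang et al. (2024) and Brandl (2025) bound error exponents independently of network size when agents observe actions. Our agents observe entire beliefs.

We determine how far the time-varying rule can be improved by the choice of weights. With finite signals the optimal loss per link is a factor $2$ (Results 1 and 2). With two states and one informed agent, it is a factor $e$ if the weights must serve all distances (Result 3), and asymptotically a factor $4$ if signals are Gaussian (Result 4). Result 5 bounds what many informed agents can contribute. The common cause is that evidence arriving along a long path is dominated by old signals. Correcting this would require weights so large that feedback through the network destroys the exponent.

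## 2. The Model with Recalled Self-Beliefs

**Notation.** There are $n\ge2$ agents on a strongly connected directed graph. Agent $i$ observes the agents in $\mathcal N(i)$. The adjacency matrix $A$ has $[A]_{ij}=1$ if $j\in\mathcal N(i)$ and $0$ otherwise, and its spectral radius is $\rho\ge1$. The distance from $k$ to $i$ is $d_{ik}=\min\{j\ge0:[A^j]_{ik}>0\}$.

**Signals and Environment.** The state is drawn from a finite set $\Theta$ with a full-support law. Given the state $\theta$, agent $k$ receives signals $\mathbf s_{k,t}\sim\ell_k(\cdot\mid\theta)$ at times $t\ge0$, independently across agents and times. Except in Subsection 3.4, signal spaces are finite and all likelihoods are positive.

A *source* for a pair of distinct states $\theta,\check\theta$ is an agent whose likelihoods differ between them. We write $\mathcal K$ for the set of sources of the pair under discussion, and assume that every pair has a source. For $k\in\mathcal K$ put
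$$D_k=D_{KL}\big(\ell_k(\cdot|\theta)\,\|\,\ell_k(\cdot|\check\theta)\big),\quad \check D_k=D_{KL}\big(\ell_k(\cdot|\check\theta)\,\|\,\ell_k(\cdot|\theta)\big),\quad J_k=D_k+\check D_k .$$
With extrema taken over all ordered pairs, their sources and their signals, let
$$\kappa=\min\frac{D_k}{J_k},\qquad L=\max\left|\log\frac{\ell_k(s|\check\theta)}{\ell_k(s|\theta)}\right|,\qquad \beta=\min\Big(-\log\sum_s\sqrt{\ell_k(s|\theta)\ell_k(s|\check\theta)}\Big).$$
Then $\kappa>0$ and $0<\beta\le L/2$. The *remoteness* $r_i$ of agent $i$ is the maximum over pairs of $\min_{k\in\mathcal K}d_{ik}$.

**Beliefs.** Agents start from arbitrary full-support priors. Let $\boldsymbol\phi_{i,t}$, $\boldsymbol\lambda_{i,t}$ and $\psi_i$ be the log-ratios, of $\check\theta$ to $\theta$, of agent $i$'s belief, signal likelihood and prior. The rule is $\boldsymbol\phi_{i,0}=\psi_i+\boldsymbol\lambda_{i,0}$ and
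$$\boldsymbol\phi_{i,t}=\boldsymbol\phi_{i,t-1}+\boldsymbol\lambda_{i,t}+x_t\sum_{j\in\mathcal N(i)}\boldsymbol\phi_{j,t-1}.\tag{1}$$
A *schedule* is any deterministic sequence $x_t\in(0,1)$, $t\ge1$. Our $x_t$ is the quantity $1-\eta_t$ of Rahimian and Jadbabaie (2015). We assume neither monotonicity nor summability.

Let $M_j^{(t,\tau)}$ be the $j$th elementary symmetric polynomial in $x_{\tau+1},\dots,x_t$, with $M_0^{(t,\tau)}=1$. Iterating (1) gives
$$\boldsymbol\phi_{i,t}=[P^{(t,0)}\overline\psi]_i+\sum_{k\in\mathcal K}\sum_{\tau=0}^tP_{ik}^{(t,\tau)}\boldsymbol\lambda_{k,\tau},\qquad P^{(t,\tau)}=\prod_{u=\tau+1}^t(I+x_uA)=\sum_jM_j^{(t,\tau)}A^j,\tag{2}$$
where $\overline\psi=(\psi_1,\dots,\psi_n)^T$. An agent *errs* when the true state is not the unique maximizer of her belief. Her *error exponent* is
$$E_i=\liminf_{t\to\infty}-\frac1t\log\mathbb P\{i\text{ errs at time }t\},$$
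where the probability includes the draw of the state.

For comparison, in the weighted self-belief averaging rule of Rahimian and Jadbabaie (2015), the coefficient of $\boldsymbol\lambda_{k,\tau}$ tends to a positive constant as $t-\tau\to\infty$. With two states and one source, Chernoff's bound then gives every agent the centralized exponent, whatever her distance.

## 3. Asymptotic Analysis of Error Exponents & Distance

We first relate errors to the age of the evidence in (2). For $\delta>0$ and large $t$, define the shares of weight carried by recent signals,
$$\sigma_{ik}(t,\delta)=\frac{\sum_{\tau\ge\delta(t+1)}P_{ik}^{(t,\tau)}}{\sum_\tau P_{ik}^{(t,\tau)}},\qquad \sigma_r(t,\delta)=\frac{\sum_{\tau\ge\delta(t+1)}M_r^{(t,\tau)}}{\sum_\tau M_r^{(t,\tau)}},$$
and put $m_r(t)=\frac1{t+1}\sum_\tau M_r^{(t,\tau)}$. Throughout, $\tau$ ranges over $0,\dots,t$. Both $M_r^{(t,\tau)}$ and $P_{ik}^{(t,\tau)}$ are nonincreasing in $\tau$ and nondecreasing in $t$.

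**Symmetric Polynomials.** Let $X=X^{(t,\tau)}$ be the sum of $x_{\tau+1},\dots,x_t$, and let $\bar x$ be their maximum. Summing over ordered tuples of distinct indices gives
$$(X-j\bar x)_+^j\le j!\,M_j\le X^j.\tag{3}$$
Newton's inequalities (Hardy et al., 1952, Theorem 51) say that $M_j/\binom Nj$ is log-concave in $j$ for $N$ positive variables. Hence $M_j$ and $j!M_j$ are log-concave too. Since $M_0=1$,
$$(j!M_j)^{1/j}\text{ is nonincreasing in }j\ge1,\quad\text{and in particular }M_r^2\ge\binom{2r}{r}M_{2r}.\tag{4}$$
Let $r\ge1$ and $\tau\le s\le t$, and put $a_j=j!M_j^{(t,s)}$ and $b_j=j!M_j^{(s,\tau)}$. By (4),
$$r!M_r^{(t,\tau)}=\sum_l\binom rl a_lb_{r-l}\ge(a_r^{1/r}+b_r^{1/r})^r,$$
which is a case of an inequality of Marcus and Lopes (1957). The arithmetic–geometric mean inequality now gives
$$M_r^{(t,\tau)}\ge2^r\big(M_r^{(t,s)}M_r^{(s,\tau)}\big)^{1/2}.\tag{5}$$

Adding a variable $x$ multiplies a positive $M_j$ by $1+xM_{j-1}/M_j$, and by log-concavity this factor is nondecreasing in $j$. Thus
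$$M_j^{(t,\tau)}M_r^{(t,\tau')}\ge M_j^{(t,\tau')}M_r^{(t,\tau)}\qquad(j\ge r,\ \tau\le\tau'),$$
the case $M_j^{(t,\tau')}=0$ being trivial. Multiply by $[A^j]_{ik}$, and sum over $j$ and over $\tau<\delta(t+1)\le\tau'$. This yields
$$\sigma_{ik}(t,\delta)\le\sigma_r(t,\delta)\qquad\text{whenever }d_{ik}\ge r.\tag{6}$$

**Errors Caused by Old Signals.** Fix numbers $\delta_k>0$, and suppose that for infinitely many $t$
$$[P^{(t,0)}\overline\psi]_i\ge0\quad\text{and}\quad\sigma_{ik}(t,\delta_k)\le\check D_k/J_k\ \text{ for all }k\in\mathcal K.\tag{7}$$
At such a time, define a law $\mathbb Q$ on the signals up to time $t$. It draws the signals of source $k$ at times $\tau<\delta_k(t+1)$ under $\check\theta$, and all other signals under $\theta$. Source $k$ contributes
$$\big(\check D_k-J_k\sigma_{ik}(t,\delta_k)\big)\sum_\tau P_{ik}^{(t,\tau)}\ge0$$
to the $\mathbb Q$-mean of $\boldsymbol\phi_{i,t}$, so that mean is nonnegative.

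Let $\mathbf Y$ be $\boldsymbol\phi_{i,t}$ minus its mean. It is a weighted sum of independent centered variables with finitely many nondegenerate laws. Hence $\mathbb E\mathbf Y^4\le C(\mathbb E\mathbf Y^2)^2$ under $\mathbb Q$, with $C$ independent of the weights. The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb Q\{\mathbf Y>0\}\ge\frac{(\mathbb E|\mathbf Y|)^2}{4\,\mathbb E\mathbf Y^2}\ge\frac{(\mathbb E\mathbf Y^2)^2}{4\,\mathbb E\mathbf Y^4}\ge\frac1{4C}.$$
Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P_\theta)$ has mean at most $t\sum_k\delta_k\check D_k+O(1)$ and variance $O(t)$. By Chebyshev's inequality, it is at most $t\sum_k\delta_k\check D_k+O(\sqrt t)$ on a subset of $\{\mathbf Y>0\}$ of $\mathbb Q$-probability at least $1/(8C)$. On that subset agent $i$ favors $\check\theta$ over $\theta$. Changing measure back to $\mathbb P_\theta$ gives
$$E_i\le\sum_{k\in\mathcal K}\delta_k\check D_k.\tag{8}$$
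Exchanging $\theta$ and $\check\theta$ reverses the sign of the prior term. So within any infinite set of times, the first condition in (7) holds infinitely often for one ordering of the pair. In particular,
$$\sigma_{ik}(t,\delta_k)\le\kappa\text{ for all }k\in\mathcal K\text{ at infinitely many }t\quad\Longrightarrow\quad E_i\le\sum_{k\in\mathcal K}\delta_kJ_k.\tag{9}$$
This argument needs only finite fourth moments, so it also covers Gaussian signals.

**Feedback.** Put $\Pi_t=\prod_{u=1}^t(1+\rho x_u)$, $S_t=\sum_{\tau}1/\Pi_\tau$ and $g(t)=\Pi_tS_t/(t+1)$. Since $\rho\ge1$, we have $m_r(t)\le g(t)$ for every $r$. We claim that
$$E_i>0\quad\Longrightarrow\quad\liminf_{t\to\infty}g(t)<\infty.\tag{10}$$
Let $v$ be a positive right Perron vector of $A$, and let $C_0=\max v/\min v$. Then $P^{(t,\tau)}v=(\Pi_t/\Pi_\tau)v$. So the entries of $P^{(t,\tau)}$ are at most $C_0\Pi_t/\Pi_\tau$, and its row sums are at least $C_0^{-1}\Pi_t/\Pi_\tau$.

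If $X^{(t,\tau)}\ge2n$, choose $s\le t$ with $2n\le X^{(s,\tau)}<2n+1$. The variables $x_{\tau+1},\dots,x_s$ contain $n$ disjoint groups, each with sum in $[1,2)$. Therefore $M_j^{(s,\tau)}\ge1$ for $j\le n$, and every entry of $P^{(s,\tau)}$ is at least one. From $P^{(t,\tau)}=P^{(t,s)}P^{(s,\tau)}$ we get
$$P_{ik}^{(t,\tau)}\ge c\,\Pi_t/\Pi_\tau,\qquad c=C_0^{-1}e^{-\rho(2n+1)}.$$
If instead $X^{(t,\tau)}<2n$, then $c\,\Pi_t/\Pi_\tau\le1$. The two cases together give $\sum_\tau P_{ik}^{(t,\tau)}\ge(t+1)(cg(t)-1)$.

Now suppose $g(t)\to\infty$. The total weight is then eventually at least $c\,\Pi_tS_t/2$. For fixed $\delta>0$, the recent weight is at most
$$C_0\Pi_t\sum_{\tau\ge\delta(t+1)}\frac1{\Pi_\tau}=C_0\Pi_t\sum_{\tau\ge\delta(t+1)}\frac{S_\tau}{(\tau+1)g(\tau)}=o(\Pi_tS_t).$$
So $\sigma_{ik}(t,\delta)\to0$ for every $k$ and $\delta$, and (9) gives $E_i=0$. This proves (10).

**A Minimum Principle.** Let $R(t)\ge0$ be positive for $t\ge T$. Let $\omega_t$ be probability distributions on $\{0,\dots,t-1\}$ with $\omega_t(s)\to0$ for each fixed $s$. Then, for $\gamma\in(0,1)$,
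$$\sum_s\omega_t(s)R(s)\le\gamma R(t)\text{ for all large }t\quad\Longrightarrow\quad R(t)\to\infty.\tag{11}$$
Indeed, $\omega_t$ eventually gives mass at least $\gamma$ to $[T,t)$, and then $R(t)\ge\min_{T\le s<t}R(s)$. Thus $\liminf R>0$. The hypothesis also gives $\liminf R\le\gamma\liminf R$, so the lower limit is infinite.

### 3.1 A Bound for Every Schedule

Suppose that all sources of some pair are at distance at least $r\ge1$ from agent $i$, and that $E_i>0$. By monotonicity in $\tau$,
$$(\tau+1)M_r^{(t,\tau)}\le(t+1)m_r(t).\tag{12}$$
Define
$$V_r(t)=\max_\tau\,(\tau+1)^2M_r^{(t,\tau)},\qquad R(t)=\frac{V_r(t)}{(t+1)^2}\le m_r(t).$$
For $s\le t$, apply (12) and (5) at the $\tau$ that attains $V_r(s)$. This gives
$$(t+1)m_r(t)\ge2^r\big(M_r^{(t,s)}V_r(s)\big)^{1/2}.\tag{13}$$
For $t\ge r$, let $s(t)<t$ attain $V_r(t)$. Then (12) and (13) give, respectively,
$$m_r(t)\ge\frac{t+1}{s(t)+1}R(t),\qquad m_r(t)\ge2^r\sqrt{R(t)R(s(t))}.$$

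Fix $\gamma\in(0,1)$, and suppose that $m_r(t)\le\gamma2^rR(t)$ for all large $t$. The first inequality forces $s(t)\to\infty$, and the second gives $R(s(t))\le\gamma^2R(t)$. Applying (11) to the point masses at $s(t)$, we get $R(t)\to\infty$. This contradicts (10), because $R\le m_r\le g$.

Hence $m_r(t)>\gamma2^rR(t)$ infinitely often. At these times, (6) and the bound $\sum_{\tau\ge N}(\tau+1)^{-2}\le1/N$ give
$$\sigma_{ik}(t,\delta)\le\sigma_r(t,\delta)\le\frac{R(t)}{\delta\,m_r(t)}\le\frac{2^{-r}}{\gamma\delta}$$
for every source $k$ and every $\delta>0$. Order the pair so that the prior term is nonnegative at infinitely many of these times. Then (7) holds with $\delta_k=2^{-r}J_k/(\gamma\check D_k)$. Apply (8) and let $\gamma\to1$. The case $r=0$ of the following statement is (9) with $\delta_k=1$.

> **Result 1.** *Under (1), if all sources of some pair of states are at distance at least $r$ from agent $i$, then every schedule has*
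> $$E_i\le2^{-r}\sum_{k\in\mathcal K}J_k.$$

### 3.2 Agents who Listen in Bursts

Consider a summable schedule, an agent $i$ and an ordered pair of states. Put
$$d=\min_{k\in\mathcal K}d_{ik},\qquad b=\sum_{k\in\mathcal K}[A^d]_{ik}\ge1,\qquad W_\tau=\sum_{k\in\mathcal K}P_{ik}^{(t,\tau)}.$$
Row sums of $A^j$ are at most $n^j$, and $M_j\le M_dM_{j-d}\le M_dX^{j-d}/(j-d)!$ for $j\ge d$. Therefore
$$bM_d^{(t,\tau)}\le W_\tau\le\big(b+n^d(e^{nX^{(t,\tau)}}-1)\big)M_d^{(t,\tau)}.\tag{14}$$
By summability, $W_\tau$ and the prior term are bounded, and $X^{(t,\tau)}\to0$ as $\tau\to\infty$, uniformly in $t$.

For a source $k$, the convex function $z\mapsto\log\mathbb E_\theta e^{z\boldsymbol\lambda_{k,0}/2}$ vanishes at $0$ and is at most $-\beta$ at $1$. It is therefore at most $-\beta z$ on $[0,1]$. It is also at most $Lz$ for all $z\ge0$. For fixed $H\ge0$ and any $N$ with $W_N>0$, Chernoff's bound with parameter $1/(2W_N)$ gives
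$$-\log\mathbb P_\theta\{\boldsymbol\phi_{i,t}\ge-H\}\ge\frac1{W_N}\Big(\beta\sum_{\tau\ge N}W_\tau-L\sum_{\tau<N}W_\tau-O(1)\Big).\tag{15}$$

Fix $r\ge r_i$, so that $d\le r$. Let $K=1+\lceil8L/\beta\rceil$, $q=2^{r+1}K$ and $N_j=q^j+j$. Define the summable schedule
$$x_u=\begin{cases}j^{-3}&\text{if }q^j<u\le N_j\text{ for some }j\ge2,\\ 2^{-u}&\text{otherwise.}\end{cases}\tag{16}$$
A signal that has lived through two bursts has about $2^d$ times the weight of one that has lived through a single burst. The spacing $q$ makes the older signals too few to dominate.

To verify this, let $h_j=X^{(N_j,N_{j-1})}=(1+o(1))j^{-2}$. Choose $j_0\ge3$ so that $(1+h_j/h_{j+1})^r\le2^{r+1}$ for $j\ge j_0$, and so that $W_\tau\le2bM_d^{(t,\tau)}$ for $\tau\ge N_{j_0-1}$. Given a large $t$, define $j$ by $N_j\le t<N_{j+1}$, and put
$$N=N_{j-1},\qquad G_l=X^{(t,N_{j-1-l})},\qquad w=bG_0^d/d!.$$

For $1\le l\le j-j_0$, we have $G_l=G_{l-1}+h_{j-l}$ and $G_{l-1}\ge h_{j-l+1}$. Hence $G_l^d\le2^{(r+1)l}G_0^d$. The interval $[N_{j-1-l},N_{j-l})$ contains at most $q^{j-l}$ times, and on it $W_\tau\le2bG_l^d/d!$ by (3). Summing over $l$,
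$$\sum_{\tau<N}W_\tau\le\frac{2wq^j}{K-1}+O(1).$$

For $N\le\tau\le q^j$, we have $G_0-2^{-N}\le X^{(t,\tau)}\le G_0$ and $\bar x\le j^{-3}$, while $G_0\ge j^{-2}$. By (3) and (14), $W_\tau=(1+o(1))w$ uniformly on this range, which contains at least $\frac34q^j$ times.

Since $2L/(K-1)\le\beta/4$ and $1/w=O(j^{2d})$, the right side of (15) is at least $(\beta/2-o(1))q^j$. As $t\le(1+o(1))q^{j+1}$, the exponent is at least $\beta/(2q)$. Finally, $K\le9L/\beta$. A union bound covers all pairs of states, and the Borel–Cantelli lemma, applied for each integer $H$, gives $\boldsymbol\phi_{i,t}\to-\infty$ almost surely under $\theta$.

> **Result 2.** *For finite signals with positive likelihoods, schedule (16) makes every agent with $r_i\le r$ learn the truth almost surely, with $E_i\ge\beta^22^{-r}/(36L)$. Consequently, on every strongly connected network,*
> $$\frac{\beta^2}{36L}\,2^{-r_i}\ \le\ \sup_{\text{schedules}}E_i\ \le\ 2^{-r_i}\max_{\text{pairs}}\sum_{k\in\mathcal K}J_k .$$

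### 3.3 One Schedule for All Distances

Schedule (16) depends on $r$. To see that this dependence is necessary, we first show that, for $r\ge1$,
$$\liminf_{t\to\infty}m_r(t)<\infty\quad\Longrightarrow\quad\limsup_{t\to\infty}\frac{m_{2r}(t)}{m_r(t)^2}\ge1.\tag{17}$$
Classify the monomials of $M_{r+j}^{(t,\tau)}$ by their $r$th largest index, $s+1$, and sum over $\tau$. This gives
$$(t+1)m_{r+j}(t)=\sum_{s<t}(s+1)x_{s+1}M_{r-1}^{(t,s+1)}m_j(s).$$
The cases $j=0$ and $j=r$ show that
$$\omega_t(s)=\frac{(s+1)x_{s+1}M_{r-1}^{(t,s+1)}}{(t+1)m_r(t)}$$
is a probability distribution with $\sum_s\omega_t(s)m_r(s)=m_{2r}(t)/m_r(t)$.

Suppose that $m_{2r}(t)\le\gamma m_r(t)^2$ for all large $t$, with $\gamma<1$. We have $(M_r^{(t,0)})^2=O(M_{2r}^{(t,0)})$. This follows from (3) if $\sum x_u=\infty$, and otherwise both quantities have positive finite limits. Also $M_{2r}^{(t,0)}\le(t+1)m_{2r}(t)\le(t+1)m_r(t)^2$. Thus, for fixed $s$,
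$$\omega_t(s)\le\frac{(s+1)M_r^{(t,0)}}{(t+1)m_r(t)}=O(t^{-1/2}).$$
By (11), $m_r(t)\to\infty$, which proves (17).

Now take two states and a single source with fixed likelihoods, and write $J$ for its $J_k$. For each $p=r,\dots,2r$, choose a network and an agent at distance $p$ from the source. Fix $\gamma\in(0,1)$, and suppose that one schedule gives each of these agents an exponent greater than $e^{-\gamma p}$. Put $\delta_p=e^{-\gamma p}/J$. By (9) and (6), $\sigma_p(t,\delta_p)>\kappa$ for all these $p$ and all large $t$.

Write $F_p=(p!\,m_p(t))^{1/p}$. For $r\le p'<p\le2r$ and $\alpha=p/p'$, (4) and (12) give
$$p!M_p^{(t,\tau)}\le F_{p'}^p\Big(\frac{t+1}{\tau+1}\Big)^\alpha .$$
Summing over $\tau\ge\delta_p(t+1)$ yields $\kappa F_p^p\le F_{p'}^p\,\delta_p^{1-\alpha}/(\alpha-1)$. Since $1/(2r)\le\alpha-1\le1$, it follows that
$$\log\frac{F_p}{F_{p'}}\le\gamma\,\frac{p-p'}{p'}+\frac1r\log\frac{2r\max(1,J)}{\kappa}.$$
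Go from $r$ to $2r$ in at most $\lceil\sqrt r\rceil$ steps, each of length at most $\lceil\sqrt r\rceil$. Adding these inequalities gives, for all large $t$,
$$\log(F_{2r}/F_r)\le\gamma\log2+O(r^{-1/2}\log r),$$
with a constant depending only on the likelihoods. On the other hand, (10) and (17) give
$$\limsup_{t\to\infty}\log(F_{2r}/F_r)\ge\frac1{2r}\log\binom{2r}{r}.$$
The right side tends to $\log2$, so we have a contradiction once $r$ exceeds a threshold depending only on $\gamma$ and the likelihoods.

For a matching construction, return to the general finite model and take the summable schedule
$$x_t=\frac1{\log(t+2)}-\frac1{\log(t+3)}.\tag{18}$$
With $y=\log\frac{t+3}{\tau+3}$, it satisfies $\log^2(t+3)\,X^{(t,\tau)}=y\big(1+y/\log(\tau+3)\big)$. For fixed $u\in(0,1)$ and $\tau=\lfloor u(t+1)\rfloor$, we have $y\le\log(1/u)$, $y\to\log(1/u)$ and $\bar x=O(1/t)$. In the notation of Subsection 3.2, (3) and (14) give
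$$\frac{d!\,\log^{2d}(t+3)}{b}\,W_{\lfloor u(t+1)\rfloor}\longrightarrow\log^d(1/u).\tag{19}$$
Up to normalization, this limit is the classical kernel of iterated Cesàro averaging. The left side is bounded by a constant times $(1+\log(1/u))^{2d}$, so convergence also holds in $L^1(0,1)$ and $L^2(0,1)$.

Taking $N=\lfloor e^{-z}(t+1)\rfloor$ in (15), we find that the exponent is at least
$$z^{-d}\Big(\beta\int_0^zv^de^{-v}dv-L\int_z^\infty v^de^{-v}dv\Big).$$
Choose $z=d+1+a\sqrt{d+1}$, where $a^2=2(\beta+L)/\beta$. Chebyshev's inequality for the Gamma law with mean and variance $d+1$ bounds this expression below by $\frac\beta2d!\,z^{-d}$. Since $d!\ge((d+1)/e)^d$, this is at least $\frac\beta2e^{-d-a\sqrt d}$.

> **Result 3.** *For finite signals with positive likelihoods, schedule (18) gives*
> $$E_i\ge\tfrac\beta2\,e^{-r_i-a\sqrt{r_i}}$$
> *for every agent of every strongly connected network. Conversely, fix two states, the likelihoods of a single source, and $\gamma\in(0,1)$. For all sufficiently large $r$, take any agents at distances $p=r,\dots,2r$ from the source, in the same or different strongly connected networks. No schedule gives each of them an exponent greater than $e^{-\gamma p}$.*

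Thus uncertainty about the distance within a factor of two already changes the loss per link from $2$ to $e$.

### 3.4 The Exact Optimum for Gaussian Signals

Let there be two states, and let each signal be normal with a variance that does not depend on the state. Then $D_k=\check D_k$, and $\boldsymbol\lambda_{k,t}$ is normal with mean $-D_k$ and variance $2D_k$ under $\theta$. An observer of all signals has exponent $E_c=\frac14\sum_kD_k$.

Suppose that all sources are at distance at least $r\ge1$ from agent $i$, and that $E_i>0$. Let $\pi_k$ and $\pi$ be the probability vectors in $\tau$ proportional to $P_{ik}^{(t,\tau)}$ and $M_r^{(t,\tau)}$. By (6), $\pi_k$ is stochastically smaller than $\pi$. As $\pi(\tau)$ is nonincreasing, $\langle\pi_k,\pi\rangle\ge\|\pi\|_2^2$. The Cauchy–Schwarz inequality and (4) then give
$$\|\pi_k\|_2^2\ge\|\pi\|_2^2\ge\binom{2r}{r}\frac{m_{2r}(t)}{(t+1)m_r(t)^2}.$$
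Put $Z_k=\sum_\tau P_{ik}^{(t,\tau)}$. The signal term of (2) is normal, and its squared mean divided by its variance is
$$\frac{(\sum_kD_kZ_k)^2}{2\sum_kD_kZ_k^2\|\pi_k\|_2^2}\le\frac{2E_c}{\|\pi\|_2^2}\le\frac{2E_c(t+1)}{\binom{2r}{r}}\cdot\frac{m_r(t)^2}{m_{2r}(t)}.$$
In one of the two states the prior term does not favor the truth. The standard normal tail at $z\ge0$ is $\exp(-z^2/2-O(\log(2+z)))$. Hence (10) and (17) give $E_i\le E_c/\binom{2r}{r}$.

Conversely, take one source at distance $r$ and use schedule (18). The prior term is bounded, whereas $\sum_\tau W_\tau\to\infty$. By (19),
$$E_i=E_c\lim_{t\to\infty}\frac{(\sum_\tau W_\tau)^2}{t\sum_\tau W_\tau^2}=E_c\,\frac{\big(\int_0^1\log^r(1/u)\,du\big)^2}{\int_0^1\log^{2r}(1/u)\,du}=E_c\frac{(r!)^2}{(2r)!}.$$

> **Result 4.** *In the two-state Gaussian model, an agent at distance at least $r\ge1$ from every source has $E_i\le E_c/\binom{2r}{r}$ under every schedule. With a single source $k$, schedule (18) attains*
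> $$E_i=E_c\Big/\binom{2d_{ik}}{d_{ik}}$$
> *simultaneously for all agents of every strongly connected network.*

Agents at distances $1,2,3,4$ therefore retain at best $\frac12,\frac16,\frac1{20},\frac1{70}$ of the centralized exponent.

### 3.5 Networks with Many Sources

We return to finite signals. Result 1 discounts all sources by the distance of the nearest one. To discount each by its own distance, we need times at which evidence is old at many distances simultaneously.

Assume $E_i>0$. For positive integers $r$ and $y$, call a large integer $s$ *fresh* if $\sigma_r(2^s-1,2^{-y})>\kappa$. Put $t=2^s-1$, $t'=2^{s-y}-1$ and $M=M_r^{(t,t')}$. The recent weight is at most $(t+1)M$. So if $s$ is fresh, (13) gives $(t+1)M>\kappa2^r\sqrt{MV_r(t')}$, and therefore
$$V_r(t)\ge(t'+1)^2M>\kappa^24^{r-y}V_r(t').$$
Thus the nondecreasing function $f(s)=\log_4V_r(2^s-1)$ satisfies
$$f(s)-f(s-y)>r-y+\log_2\kappa$$
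at every fresh $s$.

Recall that $V_r(t)\le(t+1)^2g(t)$. By (10), there is an infinite sequence of times along which $g$ is bounded. For $T=\lfloor\log_2(t+1)\rfloor$ along this sequence, $f(T)\le T+O(1)$ for every $r$. The nonnegative differences $f(s)-f(s-y)$, summed over large $s\le T$, total at most $yT+O(1)$. The number of fresh $s\le T$ is therefore at most
$$\frac{yT+O(1)}{r-y+\log_2\kappa},$$
provided that the denominator is positive.

Take $r=2^l$ and $y=y_l=\lceil2^{l+1}/l^2\rceil$. Choose $l_0$, depending only on $\kappa$, so that the denominators are positive for $l\ge l_0$ and
$$\sum_{l\ge l_0}\frac{y_l}{2^l-y_l+\log_2\kappa}<\frac12.$$
Then infinitely many $s$ are fresh for none of the finitely many $l$ with $l_0\le l\le\log_2n$. Set $\delta_k=2^{-y_l}$ when $2^l\le d_{ik}<2^{l+1}$ with $l\ge l_0$, and set $\delta_k=1$ for nearer sources. In the first case $y_l\ge d_{ik}/\log_2^2d_{ik}$. Applying (6) and (9) gives the following bound, with $C=2^{2^{l_0}}$.

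> **Result 5.** *For finite signals with positive likelihoods, there is a constant $C$, depending only on $\kappa$, such that every strongly connected network, schedule, agent and pair of states satisfy*
> $$E_i\le C\sum_{k\in\mathcal K}J_k\,2^{-d_{ik}/\log_2^2(d_{ik}+2)} .$$
> *In particular, if all agents have the same fixed likelihoods, every agent's exponent is bounded independently of $n$ on cycles and on grids of fixed dimension.*

The last assertion holds because the number of agents at distance $d$ grows only polynomially in $d$. The centralized exponent on these networks grows linearly in $n$.

**Concluding Remarks.** An agent who keeps her own belief at full weight under (1) pays for distance in her error exponent, and no common schedule avoids this cost. Our upper bounds cover all schedules in $(0,1)$, while both constructions are summable. Since $E_i$ is a lower limit, the bounds assert large error probabilities at infinitely many times, and allow better performance at selected deadlines. We have not determined the sharp constant in Result 2, or whether the squared logarithm in Result 5 can be removed. Schedules that differ between agents or depend on the observations are outside our results.

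## References

Brandl, F. (2025). The social learning barrier. arXiv:2504.12136.

Carpentiero, M., Scala, F., Matta, V., and Sayed, A.H. (2026). A fundamental limit in decentralized decision-making. arXiv:2609.07479.

Da Col, A. and Rojas, C.R. (2026). Do hierarchical networks actually learn? Insights from word-of-mouth estimation. arXiv:2611.20806.

Hardy, G.H., Littlewood, J.E., and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Harel, M., Mossel, E., Strack, P., and Tamuz, O. (2021). Rational groupthink. *Quarterly Journal of Economics*, 136(1).

Huang, B. and Wang, I.-H. (2024). On the price of decentralization in decentralized detection. arXiv:2409.00728.

Huang, W., Strack, P., and Tamuz, O. (2024). Learning in repeated interactions on networks. *Econometrica*, 92(1).

Lalitha, A., Javidi, T., and Sarwate, A.D. (2018). Social learning and distributed hypothesis testing. *IEEE Transactions on Information Theory*, 64(9).

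Marcus, M. and Lopes, L. (1957). Inequalities for symmetric functions and Hermitian matrices. *Canadian Journal of Mathematics*, 9.

Mitra, A., Richards, J.A., and Sundaram, S. (2019). A communication-efficient algorithm for exponentially fast non-Bayesian learning in networks. arXiv:1909.01505.

Molavi, P., Tahbaz-Salehi, A., and Jadbabaie, A. (2018). A theory of non-Bayesian social learning. *Econometrica*, 86(2).

Rahimian, M.A. and Jadbabaie, A. (2015). Learning without recall: A case for log-linear learning. arXiv:1509.08990.

Scala, F., Carpentiero, M., Matta, V., and Sayed, A.H. (2026). Performance evaluation of social learning. arXiv:2606.09176.

Uribe, C.A. and Jadbabaie, A. (2018). On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs. arXiv:1812.09819.
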